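# The critical dimension of fully grown random forests and other layered nearest neighbor rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forest whose trees are grown down to one data point per leaf is known to be inconsistent when the data lie on a diagonal line. We ask how large the dimension of the data must be to exclude such a failure. For weighted layered nearest neighbor rules, the class to which the known argument applies, any dimension above one suffices. For forests in $\mathbb{R}^d$, no dimension below $d$ does. We construct a fully grown forest that is consistent whenever the copula of the features has Hausdorff dimension $d$. For every $\delta>0$, we also construct a distribution of dimension at least $d-\delta$ on which no fully grown forest estimates the a posteriori probability consistently. Forests whose cuts ignore the labels also fail as classifiers, and their best worst-case limiting $L_1$ error has exact order $\delta^{d-1}$.

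## 1 Introduction

The trees of a random forest classifier (Breiman [5]) are not pruned. In some versions, such as those of Cutler and Zhao [7] and Geurts, Ernst, and Wehenkel [10], the data are not resampled either. Each tree then fits the whole training sample and predicts by copying a single label. Noise can only be removed if different trees copy different labels. We study when the distribution of the features leaves room for this.

Lin and Jeon [11] noticed that the copied label always belongs to a *layered nearest neighbor* of the query $x$. This is a data point $X_i$ such that the box spanned by $x$ and $X_i$ holds no other data point. Biau, Devroye, and Lugosi [3, Section 6] deduced that fully grown forests are not universally consistent. They put the features on the diagonal of the unit cube, where a query has at most two layered nearest neighbors, so that every weighted vote among these neighbors fails. Chetverikov, Shaikh, and Wilhelm [6] recently proved inconsistency for a single feature and leaves of any bounded size, whatever the splitting criterion. In both results the data are one-dimensional. The negative results of Tang, Garreau, and von Luxburg [14] apply in higher dimensions, but only to trees with particular properties.

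Positive results assume a density. In that setting Biau and Devroye [2] established consistency of the unweighted layered nearest neighbor estimate. Arnould, Boyer, and Scornet [1] proved that the fully grown median forest is consistent for uniform features and a smooth regression function when $d\ge 2$. Forests in which each tree sees a vanishing fraction of the sample reduce their variance by a different mechanism (see Scornet, Biau, and Vert [12]) and are not considered here.

Between a line and a density lie distributions of all intermediate dimensions. Is the diagonal harmful only because it is one-dimensional? We show that the answer is yes for layered nearest neighbor rules and no for forests.

Section 2 contains the definitions. In Section 3 we relate the dimension of the data to the digits that a point shares with its neighbors.

In Section 4 we introduce the *column forest*, which is fully grown, scale-invariant, and built without the labels. Its limiting $L_1$ error is $O(\delta^{d-1})$ on data of dimension $d-\delta$. It is therefore consistent for all distributions of dimension $d$, singular or not, without any smoothness condition.

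Section 5 contains the main result, a matching lower bound. There are distributions of dimension arbitrarily close to $d$ that defeat every fully grown forest, even one designed with knowledge of the distribution. The cause is that the leaves of a tree must fit together in a recursive partition.

In Section 6 we show that a weighted layered nearest neighbor rule is consistent as soon as the dimension exceeds one. The lower bound thus cannot be obtained from the observation of Lin and Jeon.

For forests whose cuts use the labels, the lower bound concerns the fraction of votes as an estimate of the a posteriori probability. In Section 7 we prove that this restriction is necessary.

## 2 Fully grown forests and dimension

Let $d\ge2$, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb{R}^d\times\{0,1\}$. Write $\mu$ for the law of $X=(X^{(1)},\dots,X^{(d)})$, and put $\eta(x)=\mathbb{P}\{Y=1\mid X=x\}$. The Bayes classifier $g^*=\mathbb{1}_{\{\eta\ge1/2\}}$ has error probability $L^*$. We assume throughout that $X$ has non-atomic marginals. Lebesgue measure is denoted by $\lambda$.

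A *box* is a product of intervals. A *tree* is obtained by repeatedly cutting a box in two with a hyperplane orthogonal to an axis. The hyperplane may be assigned to either side. The tree is *fully grown* if each leaf contains exactly one of $X_1,\dots,X_n$. A tree whose leaves are nonempty and pure can be refined to a fully grown one without changing its predictions.

A *fully grown forest* specifies, for each $n$, such a tree as a measurable function of the training data and an independent random variable $Z$. This function may be tailored to the law of $(X,Y)$, but the tree may not depend on the query $X$. The forest is *label-blind* if the tree depends only on $X_1,\dots,X_n$ and $Z$. Let $i(x,Z)$ be the index of the data point in the leaf of $x$, and set

$$W_i(x)=\mathbb{P}_Z\{i(x,Z)=i\},\qquad \eta_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad \overline g_n(x)=\mathbb{1}_{\{\eta_n(x)\ge1/2\}}.$$

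The estimate $\eta_n$ is *consistent* if $\mathbb{E}|\eta_n(X)-\eta(X)|\to0$. The classifier $\overline g_n$ is *consistent* if $\mathbb{P}\{\overline g_n(X)\ne Y\}\to L^*$. The first property implies the second [8, Theorem 2.2].

The class of fully grown forests is unchanged by increasing transformations of the coordinates, so dimension should be measured in a way that ignores them. Let $F_1,\dots,F_d$ be the marginal distribution functions. The *copula* $\mu^*$ is the law of $U=(F_1(X^{(1)}),\dots,F_d(X^{(d)}))$. Let $Q_k(u)$ be the dyadic cube of side $2^{-k}$ containing $u$. We define $\dim X$ as the largest $s$ for which

$$\liminf_{k\to\infty}\frac{-\log_2\mu^*(Q_k(U))}{k}\ge s\quad\text{almost surely.}$$

By Billingsley's lemma [4, Section 1.4], this is the lower Hausdorff dimension of the copula. It lies in $[1,d]$, and it equals $1$ for the diagonal. If $X$ has a density, then so does $U$, and $\dim X=d$. Singular distributions may have dimension $d$ as well. For example, take independent fair binary digits for the coordinates, except that all coordinates agree at positions $1,4,9,\dots$.

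## 3 Successors and predictable digits

The rules of Sections 4 and 6 only compare coordinates, and $U$ determines $X$ almost surely. In their analysis, and throughout this section, we may therefore assume that $X$ has uniform marginals on $[0,1)$. Put

$$q=2^{\lceil\sqrt{\log_2n}\,\rceil},\qquad m=\lceil\log_qn\rceil .$$

Then $m\to\infty$, $\log m=o(\log q)$, and $q^{m-1}<n\le q^m$. Digits are taken in base $q$.

Suppose that the $n+1$ points $X,X_1,\dots,X_n$ are divided into classes by a rule that depends only on the unordered set of points. The *successor* of a point is the next point above it in its class, where height is measured by the last coordinate. Let $I$ be the index of the successor of $X$. If there is none, terms involving $I$ are zero and events involving $I$ fail. The first lemma follows the argument of Stone [13].

**Lemma 3.1** *Let $\Delta_n\to0$ in probability. Suppose that there are at most $n/q$ classes, and that points of one class differ by at most $\Delta_n$ in each of the first $d-1$ coordinates. Then*

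*(i) $X$ has a successor with probability at least $1-1/q$;*

*(ii) $\mathbb{E}h(X_I)\le\mathbb{E}h(X)$ for every function $h\ge0$, which may depend on the unordered set of points;*

*(iii) $\mathbb{E}|\eta(X_I)-\eta(X)|\to0$, uniformly over all such divisions into classes.*

PROOF. Given the unordered set, $X$ is a uniformly chosen member of it. One point per class lacks a successor, and the successor map is injective. This gives (i) and (ii).

The increments of the last coordinate within a class sum to at most one, so $\mathbb{E}[X_I^{(d)}-X^{(d)}]\le1/q$. Hence $X_I-X\to0$ in probability. For continuous $\varphi$ on $[0,1]^d$, (ii) yields

$$\mathbb{E}|\eta(X_I)-\eta(X)|\le2\,\mathbb{E}|\eta(X)-\varphi(X)|+\mathbb{E}|\varphi(X_I)-\varphi(X)| .$$

The last term tends to zero, and the one before it can be made arbitrarily small. □

Now list the first $m$ digits of all $d$ coordinates in some deterministic order. Let $p_l$ be the conditional probability that the $l$-th listed digit takes the value it has in $X$, given the values in $X$ of the digits listed before it. We call this digit of $X$ *predictable* if $p_l>m^{-3}$. The next lemma is a form of the classical relation between entropy and dimension.

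**Lemma 3.2** *If $\dim X=d-\delta$, then $X$ has at most $(\delta+o_P(1))m$ predictable digits.*

PROOF. A digit has $q$ possible values, so $\mathbb{P}\{p_l<m^{-3}/q\}\le m^{-3}$. With probability tending to one, all $dm$ of the $p_l$ are thus at least $m^{-3}/q$. If $N$ digits are predictable, then on this event

$$\prod_lp_l\ge m^{-3dm}q^{N-dm}=q^{N-dm-o(m)} .$$

The product is the mass of the dyadic cube of side $q^{-m}$ containing $X$, which is at most $q^{-(d-\delta-o_P(1))m}$. □

**Lemma 3.3** *Fix a digit in the list. Suppose that it is preceded by all $m$ digits of the last coordinate, and that the classes are defined by the values of some preceding digits of the other coordinates. Then*

$$\mathbb{P}\{\text{this digit of }X\text{ is not predictable, and }X_I\text{ shares it}\}\le4/m .$$

PROOF. Each class corresponds to a region of the unit cube. The first $m$ digits of the last coordinate cut this region into slices of mass at most $q^{-m}\le1/n$. Going upward, merge the slices into pieces of mass in $[m/n,(m+1)/n)$, allowing the top piece of each region to be lighter. The preceding digits of a point determine its piece.

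If $X_I$ lies outside the piece of $X$, then $X$ is the highest of the $n+1$ points in a piece that is not a top piece. There are at most $n/m$ such pieces. By exchangeability, this has probability at most $1/m$.

Let $\pi$ be the fraction of the mass of the piece of $X$ on which the digit has the same value as in $X$. The probability that $\pi\le m^{-2}$ and some data point falls in that part of the piece is at most $(m+1)m^{-2}\le2/m$.

Finally, condition on the preceding digits. Fewer than $m^2$ values of the digit give $\pi>m^{-2}$. Each value that is not predictable has conditional probability at most $m^{-3}$. So the probability that $\pi>m^{-2}$ and the digit is not predictable is at most $1/m$. □

## 4 A consistent forest in full dimension

Let $r=\lfloor(\log_qn)/(4d)\rfloor$, with $n$ large enough that $r\ge1$. The randomizing variable is a vector $T=(T_1,\dots,T_{d-1})$, uniform on $\{1,\dots,r\}^{d-1}$. The tree is built in two phases. Points on a cut go to its lower side.

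For each $j<d$, take the hyperplanes orthogonal to the $j$-th axis through the empirical marginal quantiles of orders $aq^{-T_j}$, $1\le a<q^{T_j}$. They divide space into *empirical columns*. In the first phase we take these hyperplanes one at a time and cut every current cell that has data points on both sides. Each resulting cell contains one nonempty empirical column and no other data points.

In the second phase, each cell is cut along the last coordinate at each of its data points except the highest. The tree is now fully grown. We call the resulting forest the *column forest*. Its trees resemble the statistically equivalent blocks of Gessaman [9], with widths that vary over many orders of magnitude from tree to tree.

**Theorem 4.1** *If $\dim X=d-\delta$, then for every $\eta$ the column forest satisfies*

$$\limsup_{n\to\infty}\mathbb{E}|\eta_n(X)-\eta(X)|\le(4d\delta)^{d-1}.$$

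*In particular, $\eta_n$ and $\overline g_n$ are consistent whenever $\dim X=d$.*

PROOF. Define the *true columns* by the first $T_j$ digits of coordinate $j$, for all $j<d$. There are at most $q^{r(d-1)}\le n^{1/4}$ of them. Let $I=I_T$ index the successor of $X$ in its true column. Lemma 3.1 applies with $\Delta_n=1/q$.

First we show that $\mathbb{P}\{i(X,T)=I\}\to1$. Let $V$ be the set of points within $n^{-1/3}$ of a hyperplane $x^{(j)}=aq^{-r}$, where $j<d$ and $1\le a<q^r$. Then $\mu(V)\le2dq^rn^{-1/3}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one all empirical quantiles are within $n^{-1/3}$ of the true ones. On this event, true and empirical columns coincide outside $V$.

Let $C$ be the true column of $X$. Suppose that $X\notin V$, and that the first data point above $X$ in $C\cup V$ exists and is not in $V$. That point is then the next one above $X$ in both its true and its empirical column, so $i(X,T)=I$. For a given true column $C'$, a point of $V$ can be the next point in $C'\cup V$ of at most one point of $C'$. By exchangeability, the first data point above $X$ in $C\cup V$ lies in $V$ with probability at most

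$$q^{r(d-1)}\mu(V)\le2dn^{-1/12}.$$

This proves the claim. Together with Lemma 3.1, it gives

$$\eta_n(X)-\eta(X)=\mathbb{E}_T[Y_I-\eta(X_I)]+R_n,\qquad\mathbb{E}|R_n|\to0 .$$

Call the successor *loose* if, for some $j<d$, it differs from $X$ in digit $T_j+1$ of coordinate $j$. If $X_i$ is a loose successor, then some $T_j$ equals the number of leading digits common to $X^{(j)}$ and $X_i^{(j)}$. Therefore

$$\mathbb{P}_T\{I=i,\ \text{the successor is loose}\}\le(d-1)/r\quad\text{for all }i. \tag{1}$$

Given $X,X_1,\dots,X_n$, the contribution of loose successors to $\mathbb{E}_T[Y_I-\eta(X_I)]$ thus has mean zero and variance at most $(d-1)/r\to0$.

The remaining contribution is bounded in absolute value by $\mathbb{P}_T\{I\text{ exists and is not loose}\}$. For each $j<d$, list the digits so that those of coordinate $j$ come last, in their natural order. Let $P_j$ be the set of $t\in\{1,\dots,r\}$ such that digit $t+1$ of $X^{(j)}$ is predictable for this list. These sets depend only on $X$.

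By Lemma 3.3, applied for each value of $T$, the probability that $T_j\notin P_j$ while $I$ exists and is not loose is at most $4/m$. Lemma 3.2 and $m/r\to4d$ now give

$$\mathbb{P}_T\{I\text{ exists and is not loose}\}\le\prod_{j<d}\frac{|P_j|}{r}+o_P(1)\le(4d\delta)^{d-1}+o_P(1). \tag{2}$$

The left side is bounded by one, so we may take expectations. □

## 5 Inconsistency below full dimension

We now show that no other forest can do with less than full dimension.

**Theorem 5.1** *There is a constant $c_d>0$ such that, for every $\delta\in(0,1)$, some distribution $\mu$ with non-atomic marginals and $\dim X\ge d-\delta$ has the following properties.*

*(i) For a suitable constant function $\eta$, every label-blind fully grown forest satisfies*

$$\limsup_{n\to\infty}\mathbb{E}|\eta_n(X)-\eta(X)|\ge c_d\,\delta^{d-1},$$

*and its classifier $\overline g_n$ is not consistent.*

*(ii) For another constant function $\eta$, no fully grown forest, label-blind or not, has a consistent estimate $\eta_n$.*

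For infinitely many $n$, half of $\mu$ will consist of $n$ small boxes of many different shapes, each receiving a few data points. A leaf that enters such a box and avoids the points near its corners must be thinner than the box in some direction. However, a tree commits itself locally to an approximate shape. Whichever shape it chooses, a fraction of order $\delta^{d-1}$ of the nearby boxes are much smaller than that shape in every direction. For these boxes, a thin leaf is too small to reach any outside data point.

The following lemma expresses the local commitment. It holds however unbalanced the tree is.

**Lemma 5.2** *Let a tree partition a box $Q$ into leaves of volume less than $v$, where $v\le\lambda(Q)<\infty$. Then $Q$ contains at least $\lambda(Q)/(4v)$ disjoint boxes $F$ of volume at least $v/(6d)$ such that, for each $F$, all leaves meeting $F$ lie in one box $S$ of volume at most $2v$.*

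PROOF. Call a node big if its volume is at least $v$, and small otherwise. Let $N_0$ be the number of big nodes with no big child. Each has volume in $[v,2v)$, and we take it as both $F$ and $S$.

There are $N_0-1$ nodes with two big children. The nodes with exactly one big child therefore form fewer than $2N_0$ maximal chains. Their small children, together with the $N_0$ nodes above, partition $Q$. Going down each chain, collect consecutive small children into groups of total volume in $[v,2v)$. Less than $v$ is left over per chain. If $N_1$ groups are formed, then

$$\lambda(Q)\le2vN_0+2vN_1+2vN_0\le4v(N_0+N_1).$$

It remains to find a box $F$ inside each group. The union of a group is $A\setminus A'$, where $A'=\prod_iA_i'$ and $A=\prod_iA_i$ are nested big nodes. Note that $\lambda(A)\le\lambda(A')+2v\le3\lambda(A')$. The set $A\setminus A'$ is the union of at most $2d$ boxes, each obtained from $A$ by replacing one side $A_j$ by a component of $A_j\setminus A_j'$. Let $S$ be the largest, so that $v/(2d)\le\lambda(S)<2v$. Obtain $F$ from $S$ by replacing $A_i$ by $A_i'$ for all $i\ne j$. Then

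$$\lambda(F)\ge\lambda(S)\lambda(A')/\lambda(A)\ge v/(6d).$$

Each point of $F$ is separated from $A'$ by one of the cuts leading from $A$ to $A'$. That cut is along coordinate $j$, because the other coordinates of the point lie in the sides of $A'$. The child cut off is therefore contained in $S$, and so is the leaf of the point. □

PROOF OF THEOREM 5.1. Put $s=d-\delta$ and $M=\lceil3d^2/\delta\rceil$. A *type* is a vector $b$ of $d$ positive integers with sum $M+2d$. List all types, repeating some so that the length $B$ of the list is a power of two. We can arrange that

$$B\le2(M+2d)^{d-1}=O(\delta^{1-d}).$$

A *dyadic box* is a product of dyadic subintervals of $[0,1)$.

*The distribution.* We construct probability measures $\sigma_0,\sigma_1,\dots$ on $[0,1)^d$, starting with $\sigma_0=\lambda$. Each has a density that takes dyadic rational values and is constant on the cubes of a dyadic grid. Each satisfies

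$$\sigma_k(D)\le\operatorname{side}(D)^s\quad\text{for every dyadic cube }D. \tag{3}$$

Let $\sigma=\sigma_{k-1}$ have density $f$. Refine its grid until the side $\rho$ satisfies $\|f\|_\infty\rho^\delta\le1/4$, and call the resulting cubes the *old cubes*. Let $K=K_k$ be a power of two, large in terms of $k$ and of everything chosen so far. Set $n=n_k=K^M$.

A box of type $b$ is a dyadic box with sides $K^{-b_1},\dots,K^{-b_d}$. For every old cube $Q$ and every entry $b$ of the list, choose $n\sigma(Q)/B$ boxes of type $b$ in $Q$, independently and uniformly. This number is an integer when $K$ is large. The $n$ chosen boxes are called *clusters*, and they may overlap.

Let $\sigma_k$ be the average of the uniform distributions on the clusters. It agrees with $\sigma$ on old cubes, and its expectation is $\sigma$. Its density is integer-valued and constant on the dyadic cubes of side $\rho'=K^{-M-2d}/4$, which we call *new cubes*. They form the grid of $\sigma_k$.

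We claim that the clusters have the following three properties with probability tending to one as $K\to\infty$.

(a) The measure $\sigma_k$ satisfies (3).

(b) Let $R$ be a dyadic box in an old cube of positive mass, with $\lambda(R)\ge K^{1/8}/n$. Let $b$ be a type whose sides are no longer than those of $R$. Then $R$ contains at least $n\sigma(R)/(2B)\ge K^{1/16}$ clusters of type $b$.

(c) Draw $X',X_1',\dots,X_n'$ independently, each with probability $1/2$ from $\lambda$ and otherwise uniformly from a uniformly chosen cluster. Let $\mathcal{E}$ be the event that $X'$ is drawn from a cluster and that either $X'$ is within $2K^{-1/(4d)}$ of the boundary of its old cube, or some $X_i'$ not drawn from the same cluster satisfies

$$\prod_{j=1}^d\big|X'^{(j)}-X_i'^{(j)}\big|\le3K^{-1/2}/n .$$

Then, given the clusters, $\mathcal{E}$ has probability at most $1/k$.

For (a), cubes of side at least $\rho$ keep their mass. If $D$ has side $u\in[\rho',\rho)$, then $\sigma_k(D)$ has mean $\sigma(D)\le u^s/4$. It is a sum of independent nonnegative terms, each at most

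$$\min\big(K^{-M},K^{2d}u^d\big)\le K^{-M\delta/d}\big(K^{2d}u^d\big)^{s/d}\le K^{-d}u^s .$$

Chernoff's bound gives $\mathbb{P}\{\sigma_k(D)>u^s\}\le e^{-K^d/2}$, and the number of these cubes is polynomial in $K$. Smaller cubes inherit (3), since $\sigma_k$ is uniform on each new cube.

For (b), each entry of the list equal to $b$ contributes a binomial number of clusters with mean $n\sigma(R)/B$. This is at least $2K^{1/16}$ for large $K$. There are at most $(2n)^d$ boxes $R$, so Chernoff's bound applies again.

For (c), average over the clusters. Given that it is drawn from a cluster, $X'$ has law $\sigma$, so the boundary event has probability $o(1)$. Given $X'$ and its cluster, the law of $X_i'$, restricted to the event that it is not drawn from that cluster, has density at most $\|f\|_\infty$. Uniformly in $x$, the set $\{y\in[0,1)^d:\prod_j|x^{(j)}-y^{(j)}|\le t\}$ has volume $O(t\log^{d-1}(1/t))$. The second event thus has probability $O(K^{-1/2}\log^{d-1}K)$. Markov's inequality completes the proof of the claim.

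Fix $K$ and clusters with these three properties, and proceed to the next stage. The mass of each dyadic cube is eventually constant, so $\sigma_k$ converges weakly to a measure $\nu$. By (3) and $s>d-1$, hyperplanes orthogonal to the axes are $\nu$-null. Hence $\nu$ satisfies (3) and agrees with $\sigma_k$ on the new cubes of stage $k$. Define

$$\mu=(\lambda+\nu)/2\quad\text{on }[0,1)^d.$$

Its marginals are non-atomic, and every cube of side $u$ has mass $O(u^s)$. Since $F_j(y)-F_j(x)\ge(y-x)/2$ for $0\le x\le y\le1$, the same bound holds for the copula. Thus $\dim X\ge s$.

*The leaf of the query.* Take the sample size to be $n=n_k$, and generate $X,X_1,\dots,X_n$ from the points in (c) as follows. A point drawn from $\lambda$ is kept. A point drawn from a cluster is redrawn from $\nu$ conditioned on its new cube, and we still say that it is drawn from that cluster. The resulting points are i.i.d. with law $\mu$.

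Divide each side of a cluster into quarters. The $2^d$ products of end quarters are its *corners*, and the product of the middle halves is its *core*. These are unions of new cubes.

Mark the data points independently of each other and of everything above, each with a fixed probability $\beta\in(0,1]$. The tree is allowed to depend on the marks. A cluster is *good* if exactly $2^d$ data points are drawn from it, one in each corner, and all of them are marked. Let $H$ be the event that $X$ is drawn from a good cluster. On $H$, let $G$ be the set of indices of the data points drawn from that cluster. We prove that every fully grown forest satisfies

$$\mathbb{P}\{H,\ i(X,Z)\in G\}\ge\kappa\beta^{2^d}-o(1)\qquad(k\to\infty), \tag{4}$$

where $\kappa=c/B$ and $c\in(0,1)$ depends only on $d$.

We use two properties of the sample that do not involve the tree. Both hold with probability tending to one.

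First, put $v=K^{1/4}/n$. Every box in $[0,1)^d$ of volume at least $v$ contains at least two data points. Indeed, every box contains a dyadic box with at least $4^{-d}$ times its volume. Since $\mu\ge\lambda/2$, Chernoff's bound and a union bound over at most $(2n)^d$ dyadic boxes apply.

Second, put $p=e^{-1/2}(\beta4^{-d}/2)^{2^d}$. For all $R$ and $b$ as in (b), the box $R$ contains at least $pn\sigma(R)/(4B)$ good clusters of type $b$. If the sample size were Poisson with mean $n$, clusters would be good independently with probability $p$. The failure probability would then be at most $B(2n)^d\exp(-pK^{1/16}/8)$. Conditioning the sample size to equal $n$ multiplies this bound by $O(\sqrt n)$.

Fix a sample with both properties and any fully grown tree on it. Intersect all leaves with $[0,1)^d$, so that each has volume less than $v$. Apply Lemma 5.2 to the restriction of the tree to each old cube $Q$ of positive mass. In each box $F$ so obtained, choose a dyadic box $R$ with

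$$\lambda(R)\ge4^{-d}v/(6d)\ge K^{1/8}/n .$$

The boxes $R$ are disjoint. As $\sigma$ is uniform on old cubes, $\sum_R\sigma(R)\ge4^{-d}/(24d)$.

Write the sides of $R$ as $K^{-a_1},\dots,K^{-a_d}$. Then $\sum_ja_j\le M$, so there is a type $b$ with $b_j\ge a_j+1$ for all $j$. Select the good clusters of this type in $R$. Altogether at least $pn4^{-d}/(96dB)$ clusters are selected. The query is drawn from a selected cluster and lies in its core with probability at least

$$\frac{2^{-d}}{2n}\cdot\frac{pn4^{-d}}{96dB}=:\kappa\beta^{2^d}.$$

By (c), to prove (4) it suffices to show that $i(X,Z)\in G$ whenever this happens and $\mathcal{E}$ does not.

Let $A=\prod_jA_j$ be the leaf of $X$. If every $A_j$ contains an end quarter of the corresponding side of the cluster, then $A$ contains a corner. Its only data point then has its index in $G$.

Otherwise some $A_j$ contains neither end quarter. As it meets the middle half, it is contained in the $j$-th side of the cluster. That side is at least $K$ times shorter than the $j$-th side of $R$. Both $R$ and $A\cap Q$ lie in the box $S$ of Lemma 5.2, so

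$$\lambda(A\cap Q)\le\lambda(S)/K\le2v/K .$$

Outside $\mathcal{E}$, the query is at distance at least $K^{-1/(4d)}$ from the boundary of $Q$. Each side of $A$ is therefore at most $K^{1/(4d)}$ times the corresponding side of $A\cap Q$, and

$$\lambda(A)\le K^{1/4}\cdot2v/K=2K^{-1/2}/n .$$

For $i=i(X,Z)$, the product $\prod_j|X^{(j)}-X_i^{(j)}|$ is at most $\lambda(A)$. Passing to $X'$ and $X_i'$ changes it by at most $2d\rho'\le K^{-1/2}/n$. Since $\mathcal{E}$ fails, $X_i$ is drawn from the same cluster as $X$. Thus $i\in G$, and (4) is proved.

*Proof of (i).* Take $\beta=1$, and let $w=\max_iW_i(X)$ and $\kappa'=2^{-d}\kappa$. By (4), $\mathbb{E}w\ge\kappa'-o(1)$. Let $\eta\equiv1/2+\theta$ with $\theta=\kappa'/4$. The labels are independent of the weights. Conditioning on the features and on one label carrying weight $w$, Jensen's inequality gives

$$\mathbb{E}|\eta_n(X)-\eta(X)|\ge2\eta(1-\eta)\,\mathbb{E}w\ge\kappa'/4-o(1),$$

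and $\kappa'/4\ge c_d\delta^{d-1}$.

The classifier returns $0$ if that label is $0$ and the other weighted labels sum to less than $1/2$. By Markov's inequality, the latter event has conditional probability at least $1-2\eta(1-w)\ge w-2\theta$. Hence

$$\mathbb{P}\{\overline g_n(X)\ne Y\}-L^*=2\theta\,\mathbb{P}\{\overline g_n(X)=0\}\ge\theta(1-\eta)\kappa'-o(1).$$

*Proof of (ii).* Let $\eta\equiv\beta=\kappa/2$, and mark the points with label $1$. All labels in $G$ are then $1$, and $\mathbb{P}(H)\le\beta^{2^d}$. By (4),

$$\mathbb{E}|\eta_n(X)-\eta(X)|\ge\mathbb{E}\big[(\eta_n(X)-\beta)\mathbb{1}_H\big]\ge(\kappa-\beta)\beta^{2^d}-o(1).$$

This stays bounded away from zero. □

By Theorems 4.1 and 5.1, the smallest limiting $L_1$ error that a label-blind fully grown forest can guarantee in dimension $d-\delta$ has exact order $\delta^{d-1}$. This is a worst-case statement. We do not claim that every distribution of dimension below $d$ is harmful.

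**Remark.** Bagging at a fixed rate and leaves of bounded size do not help. Suppose that each tree retains each data point independently with a fixed probability $\alpha>0$, that each leaf holds between $1$ and $\ell$ retained points, and that $\eta_n$ averages the leaf means. In the proof of (4), require in addition that the points of a good cluster be retained. Leaves still have volume below $v$, and the same two cases show that the leaf of $X$ contains a retained point of the cluster. This point has weight at least $1/\ell$ in its tree. Both parts of the theorem follow for the same $\mu$, with $\kappa$ replaced by $\kappa\alpha^{2^d}/\ell$. □

## 6 Layered nearest neighbor rules

A forest counts a data point once for every tree that selects it, and in Section 5 this gave a few points too much weight. We now count each selected point only once.

As in the scale-invariant forest of [3], we rank the query together with the data. In each coordinate, give the $n+1$ points the *normalized ranks* $0,\frac1{n+1},\dots,\frac n{n+1}$. The digits of these numbers are called *rank digits*, and those of the coordinates themselves *true digits*.

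For $j<d$ and $1\le t\le m-d$, put two points in the same class if they share the first rank digit in each of the first $d-1$ coordinates and the first $t$ rank digits in coordinate $j$. Let $\hat I_{j,t}$ index the successor of $X$, and let $J$ be the set of distinct indices obtained. Define

$$\hat\eta_n(X)=\frac1{|J|}\sum_{i\in J}Y_i .$$

If $J$ is empty, use the label of any layered nearest neighbor. Any other data point in the box spanned by $X$ and its successor would belong to the same class and lie between them. So every member of $J$ is a layered nearest neighbor. The weights do not depend on the labels.

**Theorem 6.1** *If $\dim X>1$, then the weighted layered nearest neighbor estimate $\hat\eta_n$ and its classifier are consistent for every $\eta$.*

PROOF. Let $s=\dim X$. Define $I_{j,t}$ like $\hat I_{j,t}$, but with true digits. In both cases there are at most $q^{d-2+t}\le n/q$ classes. Normalized ranks and coordinates differ uniformly by $O_P(n^{-1/2})$, so Lemma 3.1 applies to both.

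The main step is to show that $|J|$ has order $m$. Uniformly in $j<d$ and $2\le t\le m-d-2$, each of the following holds with probability tending to one.

(a) Every data point that shares its first $t$ true digits in coordinate $j$ with $X$ also shares its first $t-1$ rank digits there.

(b) Every data point that shares its first $t+2$ rank digits in coordinate $j$ with $X$ also shares its first $t+1$ true digits there.

(c) The successors $I_{j,t}$, $\hat I_{j,t-1}$, and $\hat I_{j,t+2}$ exist. For these points and for $X$, the first rank digit equals the first true digit in every coordinate.

For (a), Markov's inequality shows that with probability at least $1-2q^{-1/2}$, at most $nq^{1/2-t}$ data points are within $q^{-t}$ of $X$ in coordinate $j$. Their normalized ranks are then within $q^{1/2-t}$ of that of $X$. The normalized rank of $X$ is uniform on its $n+1$ values, so it is this close to a multiple of $q^{1-t}$ with probability $O(q^{-1/2})$.

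For (b), let $u=q^{-t-3/2}$. With probability $1-2q^{-1/2}$, the coordinate $X^{(j)}$ is farther than $u$ from all multiples of $q^{-t-1}$. Since $nu\ge q$, with probability tending to one each of the two intervals of length $u$ adjacent to $X^{(j)}$ holds more than $nu/2\ge(n+1)q^{-t-2}$ data points. A point sharing $t+2$ rank digits with $X$ must then lie in one of these intervals.

For (c), the first digits of $X$ agree with probability tending to one because $q=o(\sqrt n)$. The rest follows from Lemma 3.1(i) and (ii).

Suppose that (a)–(c) hold and that $\hat I_{j,t-1}=\hat I_{j,t+2}=i$. By (b) and (c), $X_i$ belongs to the class that defines $I_{j,t}$. By (a) and (c), $X_{I_{j,t}}$ belongs to the class that defines $\hat I_{j,t-1}$. Neither point can therefore be higher than the other, so $I_{j,t}=i$. By (b), this point shares true digit $t+1$ of coordinate $j$ with $X$.

Now list the true digits as follows: those of the last coordinate, then the first digits of the other coordinates, then the remaining digits, coordinate by coordinate in their natural order. There are $(d-1)m-O(1)$ pairs $(j,t)$ under consideration. By Lemma 3.2, digit $t+1$ of $X^{(j)}$ is predictable for at most $(d-s)m+o_P(m)$ of them. Lemma 3.3 and the preceding paragraph show that $\hat I_{j,t-1}$ and $\hat I_{j,t+2}$ exist and differ for at least $(s-1)m-o_P(m)$ pairs.

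For fixed $j$, the class of $X$ shrinks as $t$ grows, so the successor never returns to an earlier value. It changes at most $|J|$ times, and each change accounts for at most three values of $t$. With $\gamma=(s-1)/(3d)$, we conclude that

$$\mathbb{P}\{|J|\ge\gamma m\}\to1 .$$

Given the features, the labels are independent, and so

$$\mathbb{E}|\hat\eta_n(X)-\eta(X)|\le\mathbb{P}\{|J|<\gamma m\}+\frac1{2\sqrt{\gamma m}}+\frac1{\gamma m}\sum_{j,t}\mathbb{E}\big|\eta(X_{\hat I_{j,t}})-\eta(X)\big| .$$

The sum has fewer than $dm$ terms, which tend to zero uniformly by Lemma 3.1(iii). □

The diagonal example of [3] shows that dimension one is not enough. On the distributions of Theorem 5.1, the estimate $\hat\eta_n$ is consistent although it uses only points that a fully grown tree could have selected.

## 7 Classifiers whose cuts use the labels

A majority vote can be right even when the fraction of votes is far from $\eta$. A tree that sees the labels can exploit this by confining suspicious labels to very thin leaves, in the spirit of the explanation of interpolating ensembles given by Wyner, Olson, Bleich, and Mease [15]. As a result, the assertion about $\overline g_n$ in Theorem 5.1(i) does not extend to all forests.

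**Proposition 7.1** *There is a fully grown forest, not label-blind, whose classifier $\overline g_n$ is consistent whenever $\dim X>d-1/(16d)$.*

PROOF. Take any universally consistent classifier [13], and let $\hat Y_i$ be its decision at $X_i$ when it is trained on the other $n-1$ pairs. Modify the second phase of the column forest as follows. The open slab between two consecutive data points of a cell is assigned to the upper point $X_i$ if $Y_i=\hat Y_i$, and to the lower point otherwise.

Let $I$ and $I'$ index the successor and the predecessor of $X$ in its true column. By symmetry, the proof of Theorem 4.1 applies to $I'$ too, with the same sets $P_j$. In particular, $X$ lies in the slab between these two points with probability tending to one.

The set $S=\{i:\hat Y_i\ne g^*(X_i),\ \eta(X_i)\ne1/2\}$ has expected size $o(n)$. For $u>0$, the gap between data points that contains $X$ in its true column has mass above $u/n$ with probability at most $2e^{-u/2}$. Each data point is the upper end of one gap, so

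$$\mathbb{P}\{I\in S\}\le u\,\mathbb{E}|S|/n+2e^{-u/2}.$$

Hence $\mathbb{P}\{I\in S\}\to0$. With Lemma 3.1(iii), this gives $\mathbb{P}\{\hat Y_I\ne g^*(X),\ \eta(X)\ne1/2\}\to0$. On $\{\eta(X)\ne1/2\}$, and apart from an event of vanishing probability, a tree therefore votes against $g^*(X)$ only if both $Y_I$ and $Y_{I'}$ differ from $g^*(X)$.

Consider the fraction of values of $T$ for which both labels differ from $g^*(X)$ and both neighbors are loose. Given the features, its mean is at most $1/4+o_P(1)$ by Lemma 3.1(iii). Its variance is at most $2(d-1)/r$ by (1), since two values of $T$ involve independent labels unless they share a successor or a predecessor.

As in (2), the fraction of $T$ for which either neighbor is not loose is at most $(4d\delta)^{d-1}+o_P(1)$, where $\delta=d-\dim X$. By assumption $(4d\delta)^{d-1}<1/4$. Thus the probability that $\eta(X)\ne1/2$ and at least half of the trees vote against $g^*(X)$ tends to zero. □

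For classification with label-dependent cuts, the critical dimension therefore lies between $1$ and $d-1/(16d)$. We have not determined its value.
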